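\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\EB}{\mathsf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{Exact lower tails and non-Gaussian tail exponents for Brownian polymers with slowly decaying correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_t$ be the centered free energy of a Brownian polymer in $\R^d$. The Gaussian environment is white in time. In space it is a moving average with a nonnegative, power-decaying kernel, and its covariance is asymptotic to $b|y|^{-\theta}$, where $0<\theta<\min(2,d)$. At every temperature we prove that
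\[
\log\PP[X_t<-x]\sim-\kappa\, b^{-1}x^{2+\theta/2}\,t^{\theta/2-1}
\]
as $t\to\infty$ with $x\gg t^{(2d+\theta)/(4d-\theta)}$, for an explicit constant $\kappa$. For $\theta$ below a threshold depending only on $d$, this holds as soon as $x$ is large compared with the standard deviation, and the upper tail has the different exponent $(4+\theta)/(2+2\theta)$. For the other values of $\theta$, and for finite-range environments, we determine both tail exponents under the sole hypothesis that the variance of the point-to-point free energy is comparable to a positive power of $t$.
\end{abstract}

\section{Introduction}

This article gives matching upper and lower estimates for the two tails of the free energy of a directed polymer, in arbitrary dimension and without any exact solvability. We first explain how the question arises from tail estimates on Wiener space and what is known about it. We then summarize the results and the methods.

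\subsection{Tail estimates on Wiener space and the Brownian polymer}

To a centered Malliavin-differentiable random variable $X$, Nourdin and Peccati \cite{NP} attach $G=(DX,-DL^{-1}X)$. Viens \cite{V} showed that comparing $G$ with constants gives Gaussian upper and lower bounds on the tail of $X$. Eden and Viens \cite{EV} extended this to non-Gaussian comparisons. For instance, if $\E[G|X=z]\sim\beta z^p$ with $0\le p<1$, they obtain $\log\PP[X>z]\sim-z^{2-p}/(\beta(2-p))$.

The example behind this line of work is the Brownian polymer of Rovira and Tindel \cite{RT}. Let $W$ be a white noise on $\R_+\times\R^d$, and let $q\ge0$ be a nonzero function in the Sobolev space $H^1(\R^d)$. For an interval $I$ and a continuous path $B$, put
\[
H_I(B)=\int_I\int_{\R^d}q(u-B_s)\,W(ds,du),\qquad Q(y)=\int q(u)q(u+y)\,du .
\]
Then $\E[H_I(B)H_I(B')]=\int_IQ(B_s-B'_s)\,ds$. The inverse temperature is included in $q$. With $\EB$ the expectation over a Brownian motion started at $0$, let
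\[
Z_t=\EB\, e^{H_{[0,t]}(B)},\qquad X_t=\log Z_t-\E\log Z_t .
\]
Thus $X_t$ has the law of the centered height in the KPZ equation with flat initial data and noise covariance $Q$.

For covariances bounded below by a positive constant, $G$ is of order $t$, and \cite{V} obtains Gaussian tails on the scale $\sqrt t$. When $Q$ decays, the evident almost-sure bounds are only $0\le G\le Q(0)t$, and the criteria of \cite{V,EV} do not identify the tails. We treat two classes of decaying covariances.

\begin{description}
\item[Assumption L (long range).] $Q>0$, and for some $b>0$ and $0<\theta<\min(2,d)$ we have $|y|^\theta Q(y)\to b$ as $|y|\to\infty$ and $\int_{|u|>R}q^2=O(R^{-\theta})$.
\item[Assumption S (short range).] $q$ has compact support.
\end{description}

Any positive multiple of $(1+|u|^2)^{-(d+\theta)/4}$ satisfies Assumption L. For sufficiently slow decay, the prediction going back to Medina, Hwa, Kardar and Zhang \cite{MHKZ} is that $X_t$ has order $t^\chi$, where
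\[
\chi=\frac{2-\theta}{4+\theta}.
\]
Lacoin \cite{L} proved that the wandering exponent lies between $3/(4+\theta)$ and $3/4$, and gave lower bounds on the variance. For short-range noise with fluctuation exponent $\nu$, the predicted exponents of the upper and lower tails are $1/(1-\nu)$ and $(d+1)/(1-\nu)$; see \cite{KK}.

Exact lower-tail asymptotics at large times are known for the one-dimensional KPZ equation with white noise, through its integrable structure \cite{CG,Ts}. Outside integrable models, the closest results we know are the following two. Ganguly and Hegde \cite{GH} derive the tail exponents $3/2$ and $3$ in planar last passage percolation from assumptions of curvature and of stretched exponential concentration on the scale $n^{1/3}$. Dembin, Elboim and Peled \cite{DEP} treat ground states in a fractional Brownian environment, which corresponds formally to $\theta<0$, and find the tail exponent $2+\theta/2$ for the absolute fluctuation, without the constant.

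\subsection{Summary of our results}

Let $v(t)$ be the variance of the point-to-point free energy, which is defined as $\log Z_t$ but with a Brownian bridge from $0$ to $0$. One always has $v(t)\le Q(0)t$. For $\nu\in(0,1/2]$, write
\begin{equation}\label{rates}
\RR=x^{2+\theta/2}\,t^{\theta/2-1}=(x/t^\chi)^{2+\theta/2},\qquad k=(x/t^\nu)^{1/(1-\nu)} .
\end{equation}
The constant $\kappa=\kappa(d,\theta)$ is defined in \eqref{kappa} and evaluated in Section \ref{values}.

\begin{itemize}
\item (Theorem \ref{exact}) Under Assumption L, if $t\to\infty$ and $x\gg t^{(2d+\theta)/(4d-\theta)}$, then
\[
\log\PP[X_t<-x]\sim-\kappa\RR/b .
\]
The range includes the large deviations $x=yt$, which therefore have speed $t^{1+\theta}$ and rate $\kappa y^{2+\theta/2}/b$. Any better power bound on $v$ enlarges the range.

\item (Theorem \ref{general}) Suppose that $v(t)\asymp t^{2\nu}$ for some $\nu>0$, and let $Ct^\nu\le x\le ct$. Under either assumption, $-\log\PP[X_t>x]\asymp k$. Moreover $-\log\PP[X_t<-x]$ has order $\min(k^{d+1},\RR)$ under Assumption L. It has order $k^{d+1}$ under Assumption S, as long as $k^{d+1}\le x^2$.

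\item (Corollary \ref{final}) There is $\theta_d>0$ such that, under Assumption L with $\theta\le\theta_d$ and no further hypothesis, $X_t$ has order $t^\chi$ and
\begin{align*}
-\log\PP[X_t<-zt^\chi]&\sim\frac\kappa b\,z^{2+\theta/2}&&(t,z\to\infty),\\
-\log\PP[X_t>zt^\chi]&\asymp z^{(4+\theta)/(2+2\theta)}&&(C\le z\le ct^{1-\chi}).
\end{align*}
\end{itemize}

So the Gaussian picture of \cite{V} breaks down under arbitrarily slow power decay of $Q$: the lower tail becomes lighter than Gaussian and the upper tail becomes heavier. We do not prove convergence in law, and we do not identify the constant in the upper tail. Our $\theta_d$ is not explicit and is presumably far from optimal. Outside the range $\theta\le\theta_d$, the hypothesis of Theorem \ref{general} remains a hypothesis.

The main idea for the lower tail is to bound $\log Z_t$ from below by an average of point-to-point free energies over a fan of trajectories. This average is a convex functional of $W$, so its lower tail is controlled, with the sharp constant, by the \emph{expectation} of its own $G$. Its $\E[G]$ is asymptotically the Riesz energy of the fan. The Euler--Lagrange conditions for the best fan then produce a Cameron--Martin shift with exactly the same cost.

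Several ingredients come from elsewhere. The inequality for convex functionals is due to Chen \cite{C}, after Paouris and Valettas \cite{PV}. The use of shear invariance to locate the path is as in \cite{DEP}. Cutting time into slabs, using many corridors, and using positive association for the lower tail all have counterparts in \cite{GH}. Our variational problem is a long-range version of the one in the optimal fluctuation method \cite{KK,MKV}. The variance bound needed for Corollary \ref{final} applies the method of \cite{BKS} to blocks, at every scale. A polynomial gain in the variance was obtained for rotationally invariant first passage percolation by Basu, Sidoravicius and Sly \cite{BSS}. The approximation of blocks by finitely-valued variables appears in the work of Armstrong and Bou-Rabee \cite{AB} on that model.

Section 2 collects the tools and proves regularity estimates for the free energy. Section 3 proves the two general theorems. Section 4 treats small $\theta$. The Appendix contains three technical proofs and the values of $\kappa$.

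\section{The free energy as a Wiener functional}

\subsection{Background and classical results}

\noindent\textbf{Malliavin calculus.} Let $\mathfrak H=L^2(\R_+\times\R^d)$, and let $(P_a)$ be the Ornstein--Uhlenbeck semigroup, with generator $L$. For $U,V\in\mathbf D^{1,2}$,
\begin{equation}\label{cov}
\Cov(U,V)=\E(DU,-DL^{-1}V)_{\mathfrak H}=\int_0^\infty e^{-a}\,\E(DU,P_aDV)_{\mathfrak H}\,da ,
\end{equation}
and $\|\E DU\|_{\mathfrak H}^2\le\Var U\le\E\|DU\|_{\mathfrak H}^2$; see \cite{NP,V}. By \eqref{cov} and the chain rule, any family of functionals with nonnegative derivatives is positively associated.

Call $\Phi\in\mathbf D^{1,2}$ \emph{convex} if $\|D\Phi\|_{\mathfrak H}$ is bounded and $\Phi(W+g)+\Phi(W-g)\ge2\Phi(W)$ a.s.\ for each $g\in\mathfrak H$. The next lemma is from \cite{C}; a short proof is in the Appendix.

\begin{lemma}\label{convex}
If $\Phi$ is convex and $\lambda\neq0$, then $\lambda^{-1}\log\E e^{\lambda(\Phi-\E\Phi)}\ge\frac\lambda2\Var\Phi$. In particular,
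\[
\PP[\Phi-\E\Phi\le-x]\le\exp\big(-x^2/(2\Var\Phi)\big),\qquad x>0 .
\]
\end{lemma}

We use the norm $\|Y\|_\psi=\inf\{c>0:\E e^{|Y|/c}\le2\}$. It satisfies
\begin{equation}\label{max}
\Big\|\max_{i\le n}|Y_i|\Big\|_\psi\le C\log(2n)\max_{i\le n}\|Y_i\|_\psi .
\end{equation}

\noindent\textbf{Point-to-point free energies.} For an interval $I$ and $w=(y,y')\in\R^{2d}$, let $\EB^w_I$ be the expectation over the Brownian bridge on $I$ from $y$ to $y'$. The \emph{chord} of $w$ is the affine path with the same endpoints. Put
\[
F_I(w)=\log\EB^w_Ie^{H_I(B)},\qquad F_s=F_{[0,s]} .
\]
For a deterministic continuous $h$, the family $(H_I(B+h))_{I,B}$ has the same law as $(H_I(B))_{I,B}$. Hence $F_I$ is a stationary field on $\R^{2d}$. Write $f(|I|)=\E F_I(w)$ and $\bar F_I=F_I-f(|I|)$. Jensen's inequality gives $0\le f(s)\le Q(0)s/2$.

Let $F$ stand for $F_t(w)$ (the pinned case) or $\log Z_t$ (the free case), and let $\langle\cdot\rangle$ be the corresponding Gibbs measure on paths. Then $F$ is convex, and $D_{s,u}F=\langle q(u-B_s)\rangle\ge0$ for $s\le t$. Cut $[0,t]$ into intervals $I_i$, called \emph{slabs}, and let $w_i(B)$ be the pair of positions of $B$ at the ends of $I_i$. The fields $F_{I_i}$ are independent, and the Markov property gives
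\begin{equation}\label{markov}
e^F=\EB\exp\sum_iF_{I_i}(w_i(B)),
\end{equation}
where $\EB$ refers to the bridge in the pinned case.

\medskip
\noindent\textbf{Shears.} For a path $h$, write $\|h\|^2=\int|\dot h|^2$. Call $h$ \emph{admissible} if $\|h\|<\infty$, $h_0=0$ and, in the pinned case, $h_t=0$. The Cameron--Martin formula gives
\begin{equation}\label{shear}
\log\big\langle e^{\int\dot h\cdot dB}\big\rangle=\tfrac12\|h\|^2+F^h-F ,
\end{equation}
where $F^h=\log\EB e^{H_{[0,t]}(B+h)}$ has the same law as $F$. The same formula, with \eqref{markov} and Jensen's inequality, gives
\begin{equation}\label{trial}
F\ge-\tfrac12\|h\|^2+\sum_i\EB F_{I_i}(w_i(B+h)).
\end{equation}
Taking $h=0$ shows that $f$ is superadditive. We put $f_\infty=\lim f(s)/s=\sup f(s)/s$.

\subsection{Properties of the point-to-point free energy}\label{props}

Fix $\nu\in(0,1/2]$ and $A\ge1$, and define the scales
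\[
\sigma_s=As^\nu,\qquad\ell_s=\sqrt{s\sigma_s}.
\]
A \emph{cell} at scale $s$ is a cube $\ell_s(z+[0,1]^{2d})$ with $z\in\Z^{2d}$. We consider the property
\[
\HH(A,T):\qquad\Big\|\sup_{w\in[0,\ell_s]^{2d}}|\bar F_s(w)|\Big\|_\psi\le\sigma_s\quad\text{for all }0<s\le T .
\]
Our aim is to show that a bound on the variance alone implies $\HH(A,\infty)$. The starting point is proved in the Appendix.

\begin{lemma}\label{apriori}
Each $F_I$ has a continuous version. For every $T<\infty$ there is $A_1(T,q)$ such that $\HH(A,T)$ holds for all $A\ge A_1(T,q)$.
\end{lemma}

In Lemmas \ref{split}--\ref{local} we assume $\HH(A,T)$. \emph{Their constants depend only on $d$ and on a positive lower bound for $\nu$.} In particular they do not depend on $A$, $T$ or $q$.

When $[0,t]$ is cut into $n$ slabs of length $s$, we write
\[
\pi_i=\big(\lfloor B_{(i-1)s}/\ell_s\rfloor,\lfloor B_{is}/\ell_s\rfloor\big)\in\Z^{2d},\qquad
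\KK=\ell_s^{-2}\sum_{i=1}^n|B_{is}-B_{(i-1)s}|^2 .
\]
Thus $\pi_i$ labels a cell containing $w_i(B)$. Under Wiener measure, or the bridge from $0$ to $0$, the variable $\sigma_s\KK$ is chi-square with at most $dn$ degrees of freedom. Hence
\begin{equation}\label{chisq}
\EB e^{\sigma_s\KK/4}\le e^{dn}.
\end{equation}

\begin{lemma}\label{split}
Let $1\le s\le T$ and $t=ns$, and let $F$ be $F_t(0)$ or $\log Z_t$. Then
\[
0\le\E F-nf(s)\le Cn\sigma_s,\qquad\E e^{|F-\E F|/\sigma_s}\le C^n,\qquad\E\langle\KK\rangle\le Cn .
\]
\end{lemma}

\begin{proof}
Let $M_i(z)$ be the supremum of $|\bar F_{I_i}|/\sigma_s$ over the cell $z$, so that $\E e^{M_i(z)}\le2$. Let $\Theta$ be the supremum of $\sum_iM_i(\pi_i)-\KK/8$ over all paths from $0$. Summing over the sequences $(\pi_i)$ and using the independence of the slabs,
\[
\E e^\Theta\le\Big(2e^{d/8}\sum_{y\in\Z^d}e^{-|y|^2/16}\Big)^n=C^n .
\]
By \eqref{markov} and \eqref{chisq},
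\[
F-nf(s)+\log\langle e^{\sigma_s\KK/8}\rangle\le\sigma_s\Theta+dn .
\]
The logarithm is at least $\sigma_s\langle\KK\rangle/8\ge0$. In the other direction, \eqref{trial} gives $F-nf(s)\ge Y$, where $Y=\sum_i\EB\bar F_{I_i}(w_i(B))$. This variable is centered, and $\E e^{|Y|/\sigma_s}\le2^n$ by Jensen's inequality and independence. Since $\sigma_s\ge1$, the three claims follow.
\end{proof}

Let $B^{(m)}$ be the piecewise linear interpolation of $B$ at the multiples of $2^{-m}t$.

\begin{lemma}\label{paths}
Let $1\le t\le T$ and $\sigma\ge\sigma_t$. In the pinned and in the free case, the following hold.
\begin{enumerate}
\item If $e$ is admissible, $\|e\|=1$ and $\xi_e=\int\dot e\cdot dB$, then
\[
\big\|\log\langle \exp(\sqrt\sigma|\xi_e|)\rangle\big\|_\psi\le C\sigma,\qquad\|\langle|\xi_e|\rangle\|_\psi\le C\sqrt\sigma,\qquad\E\langle\xi_e^2\rangle\le C\sigma .
\]
\item For $m\ge0$,
\[
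\Big\|\log\big\langle\exp\big(c\,2^{m/2}\sqrt{\sigma/t}\,\|B-B^{(m)}\|_\infty\big)\big\rangle\Big\|_\psi\le C(m+1)\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{split} with $n=1$ gives $\|F-\E F\|_\psi\le C\sigma$. Let $\sigma\Xi_e=\log\langle\exp(\sqrt\sigma|\xi_e|)\rangle$. Applying \eqref{shear} with $h=\pm\sqrt\sigma e$ gives $\|\Xi_e\|_\psi\le C$. By Markov's inequality, the event $|\xi_e|>\sqrt\sigma(\Xi_e+y)$ has Gibbs probability at most $\exp(-y)$. This proves point 1.

Let $\mathcal S_j$ be the set of the $d2^j$ normalized Schauder functions of level $j$ on $[0,t]$. Then
\[
\|B-B^{(m)}\|_\infty\le\sqrt{dt}\sum_{j\ge m}2^{-j/2}\max_{e\in\mathcal S_j}|\xi_e| .
\]
Apply H\"older's inequality with weights $a_j$, $j\ge m$, proportional to $2^{-j/2}$ and summing to $1$. The logarithm in point 2 is then at most $\sum_ja_j(\log(d2^j)+\sigma\max_{\mathcal S_j}\Xi_e)$, and \eqref{max} concludes.
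\end{proof}

When $w=0$, each coordinate of an increment of $B$ over a time $s$ equals $a\xi_e$ for some $a\le\sqrt s$ and some admissible $e$ of norm $1$. So point 1 controls increments.

\begin{lemma}\label{holder}
Let $1\le t\le T$ and $0<\delta\le1$. With the supremum taken over $w,w'$ in one cube of side $\ell_t$,
\[
\Big\|\sup_{|w-w'|\le\delta\ell_t}|F_t(w)-F_t(w')|\Big\|_\psi\le C\delta^{\nu/2}\sigma_t .
\]
\end{lemma}

\begin{proof}
Let $|y|=\ell_s$ with $s<t$, and let $\langle\cdot\rangle$ be the Gibbs measure of $F_t(0,0)$. By \eqref{markov},
\[
e^{F_t(y,0)-F_t(0,0)}=\Big\langle\exp\Big(\bar F_s(y,B_s)-\bar F_s(0,B_s)+\frac{y\cdot B_s}s-\frac{|y|^2}{2s}+\frac{|y|^2}{2t}\Big)\Big\rangle .
\]
Let $M$ be the supremum of $|\bar F_s(y_0,y_1)|/\sigma_s-|y_1|/\ell_s$ over $|y_0|\le\ell_s$ and $y_1\in\R^d$. A sum over cells gives $\E e^M\le C$. By Jensen's inequality,
\[
F_t(0,0)-F_t(y,0)\le\sigma_s\big(2M+3\langle|B_s|\rangle/\ell_s+1\big).
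\]
By Lemma \ref{paths}, the right side has $\psi$-norm at most
\[
C\sqrt{\sigma_s\sigma_t}=C\sigma_t(|y|/\ell_t)^{\nu/(1+\nu)} .
\]
Stationarity gives the same bound for the opposite difference, and time reversal gives it for the other endpoint. Thus $\|F_t(w)-F_t(w')\|_\psi\le C\sigma_t(|w-w'|/\ell_t)^{2\nu/3}$. Dyadic chaining with \eqref{max} finishes the proof.
\end{proof}

Let $Q^*(\rho)=\sup_{|y|\ge\rho}Q(y)$.

\begin{lemma}\label{local}
Let $1\le t\le T$.
\begin{enumerate}
\item If the chords of $w$ and $w'$ are at distance at least $\rho$ at each time, then for $0<\eps<1$,
\[
\Cov(F_t(w),F_t(w'))\le t\,Q^*((1-\eps)\rho)+C\sigma_t^2e^{-c\eps\rho/\ell_t}.
\]
\item If $F'_t$ is obtained by resampling $W$ over a spatial set at distance at least $\rho$ from the range of the chord of $w$, then
\[
\|F_t(w)-F_t'(w)\|_2\le C\sigma_te^{-c\rho/\ell_t}+\Big(2t\int_{|u|\ge\ell_t}q^2\Big)^{1/2}.
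\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $R>0$, let $\mathcal T$ be the set of paths within uniform distance $R\ell_t$ of the chord of $w$, and put
\[
F^R(w)=\max\big(\log\EB^w_{[0,t]}[e^{H_{[0,t]}}\mathbf 1_{\mathcal T}],\ f(t)-R\sigma_t\big).
\]
We always have $|F^R(w)-F_t(w)|\le|\bar F_t(w)|+R\sigma_t$. By Lemma \ref{paths} with $m=0$, outside an event of probability $Ce^{-cR}$ we have both $\langle\mathbf 1_{\mathcal T}\rangle\ge1-e^{-cR}$ and $\bar F_t(w)\ge-R\sigma_t$. Hence
\[
\|F^R(w)-F_t(w)\|_2\le C\sigma_te^{-cR}.
\]
Moreover, $D_{s,u}F^R(w)$ is the integral of $q(u-B_s)$ against a random sub-probability measure on $\mathcal T$.

For point 1, take $R=\eps\rho/(2\ell_t)$ and apply \eqref{cov}, with Mehler's formula, to $F^R(w)$ and $F^R(w')$. Point 2 is trivial if $\rho<2\ell_t$. Otherwise take $R=\rho/(2\ell_t)$ and apply the Poincar\'e inequality to $F^R(w)$ in the resampled variables.
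\end{proof}

\begin{proposition}\label{halve}
There is $\eps_0>0$, depending only on $d$ and on a lower bound for $\nu$, and there is $A_2$, independent of $T$, with the following property. If $A\ge A_2$, if $\HH(A,T)$ holds, and if $v(t)\le\eps_0\sigma_t^2$ for $1\le t\le T$, then $\HH(A/2,T)$ holds.

Consequently, if $v(t)=O(t^{2\nu})$, then $\HH(A,\infty)$ holds for some $A$.
\end{proposition}

\begin{proof}
Let $n\le t\le T$ and $Y=|\bar F_t(0)|/\sigma_{t/n}$. By Lemma \ref{split} and the Cauchy--Schwarz inequality,
\[
\E e^{Y/2}\le1+\E[Ye^{Y/2}]\le1+\sqrt{\eps_0}\,n^\nu C^{n/2}.
\]
If $\eps_0$ is small in terms of $n$, it follows that $\|\bar F_t(w)\|_\psi\le2n^{-\nu}\sigma_t$ for every $w$. Take a $\delta\ell_t$-net of a cell. By \eqref{max} and Lemma \ref{holder}, the supremum of $|\bar F_t|$ over the cell has norm at most
\[
C\big(n^{-\nu}\log(2/\delta)+\delta^{\nu/2}\big)\sigma_t .
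\]
Choose $\delta$, then $n$, then $\eps_0$, so that this is at most $\sigma_t/2$. Halving $A$ only shrinks the cells, so the scales $n\le t\le T$ are settled. Lemma \ref{apriori} covers $t\le n$ once $A_2\ge2A_1(n,q)$.

For the last claim, choose $A_0\ge A_2$ with $v(t)\le\eps_0A_0^2t^{2\nu}$ for all $t\ge1$. For each $T$, Lemma \ref{apriori} gives $\HH(2^jA_0,T)$ for some $j$. Halving $j$ times gives $\HH(A_0,T)$.
\end{proof}

\section{Main results}

In this section, constants may depend on $q$, $\nu$ and $A$. We first record two consequences of $\HH(A,\infty)$. Summing the first bound of Lemma \ref{split}, with $n=2$, over dyadic scales, and also using it with $n=1$, we get
\begin{equation}\label{defect}
0\le sf_\infty-f(s)\le C\sigma_s,\qquad|\E\log Z_s-sf_\infty|\le C\sigma_s\qquad(s\ge1).
\end{equation}
Next, $v(t)\ge\|\E DF_t(0)\|_{\mathfrak H}^2$, which is the mean of $\int_0^tQ(B_s-B_s')\,ds$ for two independent paths with law $\E\langle\cdot\rangle$. By Lemma \ref{paths}, each of them stays within $C\ell_t$ of $0$ with probability at least $1/2$. So under Assumption L,
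\begin{equation}\label{varlow}
v(t)\ge ct\,\ell_t^{-\theta}\quad(t\ge1),\qquad\text{and hence }\nu\ge\chi .
\end{equation}

\subsection{A variational problem}

Let $0<\theta<\min(2,d)$. For a probability measure $\mu$ on $\R^d$, put
\[
\EE(\mu)=\iint|y-y'|^{-\theta}\mu(dy)\mu(dy'),\qquad m_2(\mu)=\int|y|^2\mu(dy).
\]
Let $\EE_*=\min\{\EE(\mu):m_2(\mu)\le1\}$. A minimizer $\mu_*$ exists by tightness and lower semicontinuity, and $m_2(\mu_*)=1$ by scaling. Define
\begin{equation}\label{kappa}
\kappa=\frac{4\chi}{(4+\theta)\EE_*}\Big(\frac{2\chi}{\tau^2}\Big)^{\theta/2},\qquad
\tau=\int_0^1\frac{dr}{\sqrt{r^{-\theta}-1}}=\sqrt\pi\,\frac{\Gamma(\frac1\theta+\frac12)}{\Gamma(\frac1\theta)} .
\end{equation}

Let $R$ increase from $0$ to $1$ on $[0,\tau]$ with $\dot R^2=R^{-\theta}-1$. Then $\ddot R=-\frac\theta2R^{-\theta-1}$. Integration by parts gives $\int\dot R^2=\frac\theta2\int R^{-\theta}$, and therefore $\int R^{-\theta}=2\tau/(2-\theta)$. For $u\in[0,1]$ put
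\[
r_*(u)=\frac{\sqrt{2\chi}}\tau R(\tau u),\quad K_*=\tfrac12\|r_*\|^2,\quad P_*=\EE_*\int_0^1r_*^{-\theta},\quad\lambda_*=\frac{1-K_*}{P_*}.
\]
The function $r_*$ is increasing and concave, with $\dot r_*(1)=0$. Substituting the above integrals,
\begin{equation}\label{ident}
K_*=\frac\theta{4+\theta},\qquad\kappa=\frac{(1-K_*)^2}{2P_*}=\frac{\lambda_*^2P_*}2,\qquad\ddot r_*=-\frac\theta2\lambda_*\EE_*r_*^{-\theta-1}.
\end{equation}

Let $\mu_\eps$ be the convolution of $\mu_*$ with the uniform law on the ball of radius $\eps$. It has a bounded density, and $m_2(\mu_\eps)\le1+\eps^2$. Also $\EE(\mu_\eps)\le\EE_*$, because the Riesz kernel is positive definite. The potential $U_\eps=|\cdot|^{-\theta}*\mu_\eps$ is bounded and uniformly continuous. For a path $\phi$ on $[0,1]$, define
\[
\Psi_\eps(\phi)=\lambda_*\int_\eps^1r_*(u)^{-\theta}\,U_\eps\big(\phi(u)/r_*(u)\big)\,du\ \ge0 .
\]

\begin{lemma}\label{dual}
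There are numbers $\omega_\eps\le1$, tending to $1$ as $\eps\to0$, such that $\Psi_\eps(\phi)+\frac12\|\phi\|^2\ge\omega_\eps$ whenever $\phi(0)=0$.
\end{lemma}

\begin{proof}
The measure $\mu_*$ minimizes the scale-invariant functional $\EE\,m_2^{\theta/2}$. Differentiating along the segment from $\mu_*$ to the uniform law on the ball of radius $\eps$ about $y$, we get
\[
U_\eps(y)\ge\EE_*\Big(1+\frac\theta4(1-\eps^2-|y|^2)\Big).
\]
By \eqref{ident}, this yields
\[
\Psi_\eps(\phi)\ge\omega_\eps+\frac12\int_\eps^1\frac{\ddot r_*}{r_*}|\phi|^2,\qquad
\omega_\eps=\lambda_*\EE_*\Big(1+\frac\theta4(1-\eps^2)\Big)\int_\eps^1r_*^{-\theta}.
\]
As $\eps\downarrow0$, $\omega_\eps$ increases to $(1-K_*)(1+\theta/4)=1$. Finally, integrating by parts,
\[
\int_\eps^1\Big(|\dot\phi|^2+\frac{\ddot r_*}{r_*}|\phi|^2\Big)=\int_\eps^1\Big|\dot\phi-\frac{\dot r_*}{r_*}\phi\Big|^2-\frac{\dot r_*(\eps)}{r_*(\eps)}|\phi(\eps)|^2 .
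\]
By concavity of $r_*$, this is at least $-|\phi(\eps)|^2/\eps\ge-\int_0^\eps|\dot\phi|^2$.
\end{proof}

\subsection{General tail results}

The next two propositions bound the lower tail from above and from below. We write $\Lambda=\sqrt{tx}$, and $k,\RR$ are as in \eqref{rates}. Note that $\RR=x^2\Lambda^\theta/t$.

\begin{proposition}\label{fan}
Assume $\HH(A,\infty)$. Let $\mu$ have a bounded density and $m_2(\mu)<\infty$. Let $r$ be nondecreasing on $[0,1]$, with $r(0)=0$, $\|r\|<\infty$ and $\inf_u r(u)u^{-(1+\nu)/2}>0$. Let $0<\eps<1/2$, $t\ge1$ and $\eps x\ge t^\nu$, and put $n=\lfloor(\eps x/t^\nu)^{1/(1-\nu)}\rfloor$. Then
\[
-\log\PP[X_t<-x]\ge\frac{x^2\big(1-\frac12m_2(\mu)\|r\|^2-C\eps\big)_+^2}{2\,(V+C'x^2k^{-d-1})},
\]
where
\[
V=t\int_0^1\iint Q^*\Big((1-\eps)\Lambda\,r\big(\tfrac{nu}{n+1}\big)|y-y'|\Big)\mu(dy)\mu(dy')\,du .
\]
The constants do not depend on $t,x$, and $C$ does not depend on $\mu,r,\eps$. Under Assumption S one may replace $V$ by $C'$.
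\end{proposition}

\begin{proof}
\emph{The partition.} Let $u_0$ be the largest of the numbers $2^{-j}t$, $j\ge0$, that is smaller than $2n$. Cut each interval $[u,2u]$ with $u_0\le u=2^{-j}t<t$ into $n$ equal slabs. If there are any such slabs, then $u_0\ge n$, so all of them have length at least $1$. Call them $I_i$. Since $n^{1-\nu}t^\nu\le\eps x$,
\[
u_0\le\min(t,2n)\le2\eps x,\qquad\sigma_t+\sum_i\sigma_{|I_i|}\le C\eps x .
\]

\emph{A convex minorant.} Let $h^y_s=\Lambda r(s/t)y$, so that $\|h^y\|^2=x|y|^2\|r\|^2$. Apply the argument for \eqref{trial}, keeping the Hamiltonian itself on $[0,u_0]$, and average over $y$. This gives $\log Z_t\ge\Phi-\frac x2m_2(\mu)\|r\|^2$, where
\[
\Phi=\int\EB\Big[H_{[0,u_0]}(B+h^y)+\sum_iF_{I_i}(w_i(B+h^y))\Big]\mu(dy).
\]
The functional $\Phi$ is convex. By \eqref{defect}, $\E\Phi=\sum_if(|I_i|)\ge\E\log Z_t-C\eps x$. In view of Lemma \ref{convex}, it remains to show that $\Var\Phi\le V+C'x^2k^{-d-1}$.

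\emph{The variance.} The contributions of the different time intervals are independent. Variance is convex, and shifting all paths by a fixed $B$ preserves the law of $H$. So we get an upper bound by setting $B=0$. The first interval then contributes at most
\begin{equation}\label{first}
\int_0^{u_0}\iint Q\big(\Lambda r(s/t)(y-y')\big)\mu(dy)\mu(dy')\,ds .
\end{equation}
On a slab with left endpoint $t_i\in[u,2u]$, the chords of $w_i(h^y)$ and $w_i(h^{y'})$ stay at distance at least $\rho=\Lambda r(t_i/t)|y-y'|$. We apply point 1 of Lemma \ref{local}. Every $s$ in the slab satisfies $t_i\ge ns/(n+1)$, so the terms in $Q^*$ and \eqref{first} add up to at most $V$.

For the exponential terms, note that $\ell_{t/n}\le C\Lambda/n$. The lower bound on $r$ then gives $\ell_{u/n}/(\Lambda r(t_i/t))\le C'/n$. Since $\mu$ has a bounded density, these terms add up to at most
\[
C'\sum_un\,\sigma_{u/n}^2\,n^{-d}\le C'x^2n^{-d-1}\le C'x^2k^{-d-1}.
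\]

Under Assumption S, the term in $Q^*$ vanishes when $\rho\ge C'\ell_{u/n}$, and for smaller $\rho$ the covariance is at most $C\sigma_{u/n}^2$. So the exponential terms alone bound the contribution of the slabs. Finally $\Lambda r(s/t)\ge n(s/n)^{(1+\nu)/2}/C'$, and therefore \eqref{first} is at most $C'\int_0^{u_0}(\Lambda r(s/t))^{-1}ds\le C'$.
\end{proof}

\begin{proposition}\label{shift}
Suppose Assumption L and $\HH(A,\infty)$ hold. If $t\to\infty$ and $x/t^\nu\to\infty$, then $-\log\PP[X_t<-x]\le(\kappa/b+o(1))\RR$.
\end{proposition}

\begin{proof}
Fix small $\eps,\delta>0$ with $1/\delta$ an integer, and let $\hat B(u)=B_{tu}/\Lambda$. Define $g\in\mathfrak H$ by
\[
g(s,u)=\frac{\lambda_*x\Lambda^\theta}{bt}\,\mathbf 1_{[\eps t,t]}(s)\int q\big(u-\Lambda r_*(s/t)y\big)\,\mu_\eps(dy).
\]
The ratio $\Lambda^\theta Q(\Lambda y)/(b|y|^{-\theta})$ is bounded, and tends to $1$ uniformly outside any neighborhood of $0$. Since $\mu_\eps$ has a bounded density and $\theta<d$, two facts follow. First, by \eqref{ident},
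\[
\tfrac12\|g\|_{\mathfrak H}^2\le(\kappa/b+o(1))\RR .
\]
Second, replacing $W$ by $W-g$ lowers $H_{[0,t]}(B)$ by $x(\Psi_\eps(\hat B)+o(1))$, uniformly in $B$. Write $o_P(x)$ for a quantity which, divided by $x$, tends to $0$ in probability. Since $X_t=o_P(x)$,
\begin{equation}\label{shifted}
X_t(W-g)=\log\big\langle e^{-x\Psi_\eps(\hat B)}\big\rangle+o_P(x).
\end{equation}

The functional $\Psi_\eps$ is uniformly continuous for the supremum norm. By point 2 of Lemma \ref{paths} with $\sigma=x$, we can therefore fix $m$ so that, with probability at least $3/4$, the set $\{|\Psi_\eps(\hat B)-\Psi_\eps(\hat B^{(m)})|>\delta\}$ has Gibbs measure at most $e^{-x}$.

For each fixed admissible $\phi$ on $[0,1]$, \eqref{shear} gives
\[
\log\big\langle e^{x\int\dot\phi\cdot d\hat B}\big\rangle=\tfrac x2\|\phi\|^2+o_P(x).
\]
The path $\hat B^{(m)}$ lies in a fixed finite-dimensional space. Markov's inequality along a finite net of directions in that space shows that, for each fixed $y\ge0$, the set $\{\frac12\|\hat B^{(m)}\|^2\ge y\}$ has Gibbs measure at most $e^{-(1-\delta)xy+o_P(x)}$.

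Now split the paths according to whether $\frac12\|\hat B^{(m)}\|^2$ lies in $[1,\infty)$ or in one of the intervals $[j\delta,(j+1)\delta)$ with $j<1/\delta$. In the first case we use $\Psi_\eps\ge0$. In the others, Lemma \ref{dual} gives $\Psi_\eps(\hat B^{(m)})\ge\omega_\eps-(j+1)\delta$. With \eqref{shifted}, we conclude that eventually
\[
\PP\big[X_t(W-g)<-(\omega_\eps-4\delta)x\big]\ge1/2 .
\]
Since $\PP[W(g)<-2\|g\|_{\mathfrak H}]\le1/4$, the Cameron--Martin theorem gives
\[
\PP[X_t<-(\omega_\eps-4\delta)x]\ge\tfrac14\exp\big(-\tfrac12\|g\|_{\mathfrak H}^2-2\|g\|_{\mathfrak H}\big).
\]
By \eqref{varlow}, $\RR\to\infty$. Replace $x$ by $x/(\omega_\eps-4\delta)$ and let $\eps,\delta\to0$.
\end{proof}

\begin{theorem}\label{exact}
Suppose Assumption L holds and $v(t)=O(t^{2\nu})$ for some $\nu\in[\chi,1/2]$. Put
\[
\eta=\frac{d+1}{1-\nu},\qquad\gamma=2+\frac\theta2,\qquad a(\nu)=\frac{\eta\nu-\gamma\chi}{\eta-\gamma}.
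\]
If $t\to\infty$ and $x/t^{a(\nu)}\to\infty$, then
\[
\log\PP[X_t<-x]\sim-\frac\kappa b\,x^{2+\theta/2}\,t^{\theta/2-1}.
\]
The hypothesis on $v$ always holds for $\nu=1/2$. One has $a(1/2)=\frac{2d+\theta}{4d-\theta}<1$ and $a(\chi)=\chi$.
\end{theorem}

\begin{proof}
Proposition \ref{halve} gives $\HH(A,\infty)$. Since $\gamma(1-\chi)=1+\theta<1+d$, we have $\eta>\gamma$ and $a(\nu)\ge\nu$. Hence Proposition \ref{shift} applies and gives one inequality.

For the other, use Proposition \ref{fan} with $\mu=\mu_\eps$ and $r(u)=r_*(u)+\eps u^{(1+\nu)/2}$. Then $\frac12m_2(\mu)\|r\|^2\le K_*+C\eps$, and $n\to\infty$. The function $\rho^\theta Q^*(\rho)$ is bounded and tends to $b$, so dominated convergence gives
\[
V\le(1+o(1))(1-\eps)^{-\theta}\,bP_*\,x^2/\RR .
\]
The remaining term in the denominator is negligible, because $k^{d+1}/\RR=(x/t^{a(\nu)})^{\eta-\gamma}\to\infty$. Let $\eps\to0$ and use \eqref{ident}.
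\end{proof}

When the variance has a definite order, both tails can be described down to the scale of the fluctuations. We need a converse to \eqref{defect}.

\begin{lemma}\label{gap}
Suppose Assumption L or S holds, and $v(t)\asymp t^{2\nu}$ as $t\to\infty$. Then $sf_\infty-f(s)\ge cs^\nu$ for large $s$.
\end{lemma}

\begin{proof}
Fix $A$ with $\HH(A,\infty)$. Cut $[0,Ns]$ into $N\ge3$ slabs of length $s$. Let $h$ be linear on each slab, zero at times $0$ and $Ns$, and equal to $R\ell_se_1$ at the other multiples of $s$. Then $\frac12\|h\|^2=R^2\sigma_s$.

The variables $Y_i=F_{I_i}(w_i(h))-F_{I_i}(0)$ are independent and centered, with $\|Y_i\|_4\le C\sigma_s$. By point 1 of Lemma \ref{local}, and $\nu\ge\chi$ under Assumption L, we can fix $R$ so that $\Var Y_i\ge v(s)$ for $1<i<N$ and large $s$. Comparing second and fourth moments gives $\E(\sum Y_i)_+\ge c\sqrt N\sigma_s$.

Apply \eqref{trial} to $F_{Ns}(0)$ with the shifts $0$ and $h$, and keep the larger bound. For fixed $N$ we have $\sqrt{Ns}=o(\ell_s)$. So by Lemma \ref{holder}, setting $B=0$ in \eqref{trial} makes an error $o(\sigma_s)$ in $L^1$. Thus
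\[
Nsf_\infty\ge f(Ns)\ge Nf(s)+\big(c\sqrt N-R^2-o(1)\big)\sigma_s ,
\]
and it suffices to fix $N$ large.
\end{proof}

\begin{theorem}\label{general}
Suppose Assumption L or S holds, and $v(t)\asymp t^{2\nu}$ as $t\to\infty$ for some $\nu\in(0,1/2]$. There are $C,c>0$ such that the following hold uniformly for $Ct^\nu\le x\le ct$.
\begin{enumerate}
\item $-\log\PP[X_t>x]\asymp k$.
\item Under Assumption L, $-\log\PP[X_t<-x]\asymp\min(k^{d+1},\RR)$.
\item Under Assumption S, $-\log\PP[X_t<-x]\asymp k^{d+1}$ provided $k^{d+1}\le x^2$. The proviso is automatic if $d=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $A$ with $\HH(A,\infty)$. We repeatedly cut $[0,t]$ into $n$ slabs of length $s=t/n$, with $n$ comparable to $k$. Then $n\sigma_s=A(n/k)^{1-\nu}x$. By the choice of $C$ and $c$, both $n$ and $s$ can be assumed as large as we need.

\emph{Upper tail, upper bound.} Lemma \ref{split} gives $\PP[X_t>x]\le\exp(C_1n-x/\sigma_s)$. Take for $n$ a small multiple of $k$.

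\emph{Upper tail, lower bound.} Let $\lambda=K/\sigma_s\le1$, with $K$ a large constant. By \eqref{markov} and the concavity of $y\mapsto y^\lambda$, and then by Lemma \ref{convex},
\[
\E Z_t^\lambda\ge\big(\E e^{\lambda F_s(0)}\big)^n\ge\exp\big(n\lambda f(s)+n\lambda^2v(s)/2\big).
\]
Lemma \ref{split} now gives $\log\E e^{\lambda X_t}\ge n(c_1K^2-C_1K)\ge2n$. The same lemma, with $n\lceil(2K)^{1/\nu}\rceil$ slabs, gives $\E e^{2\lambda X_t}\le e^{C_2n}$. By the Paley--Zygmund inequality, $\PP[X_t>n\sigma_s/K]\ge e^{-C_3n}$. Take for $n$ a large multiple of $k$.

\emph{Lower tail, upper bound.} Use Proposition \ref{fan} with $\mu$ uniform on the unit ball, $r$ a small multiple of $u^{(1+\nu)/2}$, and a small fixed $\eps$. Under Assumption L we have $V\le C_1x^2/\RR$. Under Assumption S, $V$ is a constant.

\emph{Lower tail, lower bound.} Under Assumption L, Proposition \ref{shift} gives $\PP[X_t<-x]\ge e^{-C_1\RR}$. It remains to prove, under either assumption, that $\PP[X_t<-x]\ge\exp(-C_1k^{d+1})$. Put
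\[
\Delta=sf_\infty-f(s),\qquad\varphi(y,y')=\frac{|y-y'|^2+|y|^2/n^2}{8\ell_s^2}.
\]
Lemma \ref{gap} gives $\Delta\ge c_1\sigma_s$. Let $\mathcal A$ be the event that $\bar F_{I_i}(w)\le\Delta/2+\sigma_s\varphi(w)$ for all $i$ and all $w$. Every path from $0$ satisfies $\sum_i\varphi(w_i(B))\le\KK/4$. So on $\mathcal A$, by \eqref{markov}, \eqref{chisq} and \eqref{defect},
\[
X_t\le-n\Delta/2+dn+C_2\sigma_t\le-c_2n\sigma_s .
\]

To bound $\PP[\mathcal A]$, tile $\R^{2d}$ by cubes $J$ of side $\delta\ell_s$, and put $\varphi_J=\inf_J\varphi$. By $\HH(A,\infty)$, the event
\[
\sup_J\bar F_{I_i}\le\Delta/2+\sigma_s\varphi_J
\]
has probability at least $1-2e^{-\varphi_J}$. For a small fixed $\delta$ it also has probability at least $c_3>0$. Indeed, Cantelli's inequality bounds $\PP[\bar F_{I_i}(w)\le\Delta/4]$ from below, and Lemma \ref{holder} controls the oscillation on $J$. These events are decreasing in the positively associated variables $F_{I_i}(w)$. Hence
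\[
\log\PP[\mathcal A]\ge-C_3n\sum_Je^{-\varphi_J}\ge-C_4n^{d+1}.
\]
Take for $n$ a large multiple of $k$.
\end{proof}

\section{Slowly decaying correlations}

We now verify the hypothesis of Theorem \ref{general}, with $\nu=\chi$, when $\theta$ is small.

\subsection{The variance}

The key step is a gain over the additive bound for $N$ slabs. It is essential that $N$ does not depend on the environment.

\begin{proposition}\label{gain}
For every $\eps>0$ there is $N=N(d,\eps)$ with the following property. Under Assumption L there is $A_3=A_3(q,\eps)$ such that, if $\max(\chi,1/3)\le\nu\le1/2$, $A\ge A_3$ and $\HH(A,T)$ holds, then
\[
v(t)\le\eps N\sigma_{t/N}^2\qquad\text{for }N\le t\le T .
\]
\end{proposition}

Until the end of its proof, $C$ and $c$ depend only on $d$. We cut $[0,t]$ into $N$ slabs of length $s$, and write $\sigma=\sigma_s$, $\ell=\ell_s$ and $p=4d+4$. The following estimate, in the spirit of greedy lattice animals \cite{M}, is proved in the Appendix.

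\begin{lemma}\label{animal}
Let $(\zeta_i(z))_{z\in\Z^{2d}}$, $1\le i\le N$, be nonnegative random fields, independent of one another but not necessarily of $W$, with $\|\zeta_i(z)\|_p\le1$. Then for the Gibbs measure of any $F_t(y,y)$,
\[
\E\Big\langle\sum_i\zeta_i(\pi_i)\Big\rangle\le CN .
\]
\end{lemma}

We also use Talagrand's $L^1$--$L^2$ inequality \cite{T}, in its version for finite product spaces \cite{CL}. Let $Y$ be a function of finitely many independent variables, each of whose values has probability at least $p_0$. Let $\Delta_jY$ be $Y$ minus its average over the $j$th variable. Then
\[
\Var Y\le C(p_0)\sum_j\frac{\|\Delta_jY\|_2^2}{1+\log(\|\Delta_jY\|_2/\|\Delta_jY\|_1)} .
\]
Separating the terms in which the ratio of norms exceeds a number $M>1$, we get
\begin{equation}\label{tal}
\Var Y\le C(p_0)\Big(\frac1{\log M}\sum_j\|\Delta_jY\|_2^2+M^2\sum_j\|\Delta_jY\|_1^2\Big).
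\end{equation}

\begin{proof}[Proof of Proposition \ref{gain}]
We choose parameters in the order $R$, then $(S,\delta)$, then $N$, then $A_3$.

\emph{Step 1: changing one slab.} Suppose the noise in slab $i$ is replaced by a coupled noise with the same law, so that $F_{I_i}$ becomes $F'_{I_i}$ and $F=F_t(y,y)$ becomes $F'$. Let $\zeta(z)$ be the supremum of $|F_{I_i}-F'_{I_i}|/\sigma$ over the cell $z$. By \eqref{markov} and Jensen's inequality,
\begin{equation}\label{change}
(F-F')_+\le\sigma\langle\zeta(\pi_i)\rangle .
\end{equation}
Suppose also that $\E|F_{I_i}(w)-F'_{I_i}(w)|\le\alpha\sigma$ for all $w$ in the cell $z$. A net and Lemma \ref{holder} give $\E\zeta(z)\le C(\alpha a^{-2d}+a^{1/6})$ for every $a\in(0,1]$. Interpolating with $\|\zeta(z)\|_\psi\le2$ gives
\begin{equation}\label{interp}
\|\zeta(z)\|_{4p}\le C\min(\alpha,1)^c .
\end{equation}
Since $\nu\ge\chi$ and $s\ge1$, we have $s\ell^{-\theta}\le\sigma^2/A^2$. So the last term in point 2 of Lemma \ref{local}, at scale $s$, is at most $C_q\sigma/A$.

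For $z=(z^-,z^+)$, let $\lambda(z)=1+|z^+-z^-|$. By Lemma \ref{split}, and by Lemma \ref{paths} at scale $t$,
\begin{equation}\label{steps}
\sum_i\E\langle\lambda(\pi_i)^2\rangle\le CN,\qquad\max_i\E\langle\lambda(\pi_i)^2\rangle\le C\sigma_t/\sigma\le C\sqrt N .
\end{equation}

\emph{Step 2: blocks and averaging.} Let $S\ge1$. Let $U_1,\dots,U_N$ be uniform on $[0,S)^d$, independent of each other and of $W$. Divide slab $i$ into the blocks
\[
I_i\times\ell\big(U_i+S\beta+[0,S)^d\big),\qquad\beta\in\Z^d .
\]
For each block, take a $\delta\ell$-net of the pairs $w$ with both endpoints in its spatial cube. At each net point, form the conditional expectation of $\bar F_{I_i}(w)/\sigma$ given $U$ and the noise in the block. Truncate it to $[-1/\delta,1/\delta]$ and round it to $\delta\Z$. The resulting vector has at most $K=K(d,S,\delta)$ possible values. Replace the values of probability less than $\delta/K$ by a most likely value, and call the result $\omega_{i,\beta}$.

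Given $U$, the variables $\omega_{i,\beta}$ are independent, and each of their values has probability at least $p_0=\delta/K$. Let $\omega$ be the collection of those with $|\beta|\le2N^2$.

Let $J=\lceil N^{3/5}\rceil$, and let $F_{\rm av}$ be the average of $F_t(jS\ell e_1,jS\ell e_1)$ over $1\le j\le J$. We take $N$ so large that $N\ge R$ and $N\ge JS$. Since $\ell_t\ge N^{2/3}\ell$, Lemma \ref{holder} at scale $t$ gives
\begin{equation}\label{av}
\|F_{\rm av}-F_t(0)\|_2^2\le C(SN^{-1/15})^{1/3}N\sigma^2 .
\end{equation}
Put $Y=\E[F_{\rm av}|\omega,U]$. As $F_{\rm av}$ is independent of $U$,
\begin{equation}\label{total}
\Var F_{\rm av}=\E\Var(F_{\rm av}|\omega,U)+\E\Var(Y|U).
\end{equation}

\emph{Step 3: the first term of \eqref{total}.} By convexity of the variance, it suffices to treat each variable $F$ in the average. Given $(\omega,U)$, the slabs are still independent. Resample each slab according to its conditional law, and let $\zeta_i$ be the corresponding field from Step 1. These fields are independent. The Efron--Stein inequality and \eqref{change} give
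\[
\E\Var(F|\omega,U)\le\sigma^2\,\E\Big\langle\sum_i\zeta_i(\pi_i)^2\Big\rangle .
\]

Call a cell $z$ \emph{good} if $\lambda(z)\le R$ and $|z|\le N^2$, and let $w$ lie in a good cell. Except with probability $C(R+\sqrt S)/S$ over $U_i$, the chord of $w$ lies in one block with $|\beta|\le2N^2$, at distance at least $\sqrt S\ell$ from its spatial boundary. In that case we make three approximations.
\begin{itemize}
\item By Lemma \ref{local}, $\bar F_{I_i}(w)/\sigma$ is within $Ce^{-c\sqrt S}+C_q/A$, in $L^2$, of its conditional expectation given the block.
\item By Lemma \ref{holder}, that conditional expectation is within $C\delta^{1/6}$, in $L^2$, of its value at a net point.
\item Except with probability $C\delta$, that value is within $\delta$ of a coordinate of $\omega_{i,\beta}$.
\end{itemize}
The resampled variable is equally close to the same coordinate. Both variables are bounded in $L^2$, so they are close to each other in $L^1$. By \eqref{interp}, we can therefore choose $S$ and $\delta$, depending only on $d$ and $R$, such that for large $A$ we have $\|\zeta_i(z)^2\|_p\le1/R$ on all good cells.

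If some $|\pi_i|$ exceeds $N^2$, then $\KK\ge cN^3$. Together with Lemma \ref{split} and \eqref{steps}, this shows that the mean number of $i$ with $\pi_i$ not good is at most $CN/R^2$. Now write
\[
\zeta_i^2\le\zeta_i^2\mathbf 1_{\rm good}+R^{-1}\zeta_i^4+R\,\mathbf 1_{\rm not\ good},
\]
and apply Lemma \ref{animal} to the first two terms. We obtain
\begin{equation}\label{term1}
\E\Var(F_{\rm av}|\omega,U)\le CN\sigma^2/R .
\end{equation}

\emph{Step 4: the second term of \eqref{total}.} We work conditionally on $U$. A superscript $(i,\beta)$ indicates that the noise in that block is replaced by an independent copy, and $\zeta_{i,\beta}$ is the corresponding field from Step 1. Let $\rho(\beta,z)$ be the distance, in units of $\ell$, from the block to the segment $\ell[z^-,z^+]$. By Lemma \ref{local} and \eqref{interp}, if $A$ is large in terms of $N$ and $q$, then
\[
\|\zeta_{i,\beta}(z)\|_{4p}\le Ce^{-c\rho(\beta,z)}+N^{-2d}.
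\]
Hence, for $m=1,2$, the fields
\[
\zeta_i^{[m]}(z)=\lambda(z)^{-1}\sum_{|\beta|\le3N^2}\zeta_{i,\beta}(z)^m
\]
are bounded by $C$ in $L^{2p}$. Lemma \ref{animal} gives $\sum_i\E\langle\zeta_i^{[m]}(\pi_i)^2\rangle\le CN$.

Let $F=F_t(0)$. The variable $F-F^{(i,\beta)}$ is symmetric. So \eqref{change}, the Cauchy--Schwarz inequality and \eqref{steps} give, with sums over $|\beta|\le3N^2$,
\begin{align*}
\sum_{i,\beta}\|F-F^{(i,\beta)}\|_2^2&\le2\sigma^2\sum_i\E\big\langle\lambda(\pi_i)\zeta_i^{[2]}(\pi_i)\big\rangle\le CN\sigma^2,\\
\sum_i\Big(\sum_\beta\|F-F^{(i,\beta)}\|_1\Big)^2&\le4\sigma^2\sum_i\E\langle\lambda(\pi_i)^2\rangle\,\E\big\langle\zeta_i^{[1]}(\pi_i)^2\big\rangle\le CN^{3/2}\sigma^2 .
\end{align*}
For $|\beta|\le2N^2$ we have $\Delta_{i,\beta}Y=\E[F_{\rm av}-F_{\rm av}^{(i,\beta)}|\omega,U]$. Translation invariance therefore gives
\[
\|\Delta_{i,\beta}Y\|_m\le\frac1J\sum_{j=1}^J\|F-F^{(i,\beta-je_1)}\|_m\qquad(m=1,2).
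\]
It follows that $\sum\|\Delta_{i,\beta}Y\|_2^2\le CN\sigma^2$ and $\sum\|\Delta_{i,\beta}Y\|_1^2\le CN^{3/2}\sigma^2/J\le CN^{9/10}\sigma^2$. By \eqref{tal} with $M=N^{1/40}$,
\begin{equation}\label{term2}
\Var(Y|U)\le C(d,p_0)\,N\sigma^2/\log N .
\end{equation}

Combining \eqref{av}--\eqref{term2}, with $R$ and then $N$ large, proves the proposition. Only $A_3$ depends on $q$.
\end{proof}

\subsection{Asymptotic results}

\begin{corollary}\label{final}
For each $d\ge1$ there is $\theta_d>0$ such that the following hold under Assumption L with $\theta\le\theta_d$.
\begin{enumerate}
\item As $t\to\infty$ and $z\to\infty$, at arbitrary relative speeds,
\[
\log\PP[X_t<-zt^\chi]\sim-\frac\kappa b\,z^{2+\theta/2}.
\]
\item There are $C,c>0$ such that, uniformly for $C\le z\le ct^{1-\chi}$,
\[
-\log\PP[X_t>zt^\chi]\asymp z^{(4+\theta)/(2+2\theta)} .
\]
\item The family $(t^{-\chi}X_t)_{t\ge1}$ is tight, and every limit in law as $t\to\infty$ has the tail behavior in points 1 and 2. In particular, no such limit is Gaussian or Tracy--Widom.
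\end{enumerate}
\end{corollary}

\begin{proof}
Let $\eps_0$ be given by Proposition \ref{halve} for $\nu\ge1/3$, and let $N=N(d,\eps_0/2)$ be given by Proposition \ref{gain}. Choose $\theta_d$ so that $\theta\le\theta_d$ implies $\chi\ge1/3$ and $N^{1-2\chi}\le2$. Take $\nu=\chi$.

Suppose that $\HH(A,T)$ holds with $A$ large. For $N\le t\le T$, Proposition \ref{gain} gives
\[
v(t)\le\tfrac12\eps_0N^{1-2\chi}\sigma_t^2\le\eps_0\sigma_t^2 .
\]
For $1\le t\le N$, the same bound follows from $v(t)\le Q(0)t$. By Proposition \ref{halve}, there is thus $A_0$, independent of $T$, such that $\HH(A,T)$ implies $\HH(A/2,T)$ whenever $A\ge A_0$. Starting from Lemma \ref{apriori}, we obtain $\HH(A_0,\infty)$. With \eqref{varlow}, this gives $v(t)\asymp t^{2\chi}$.

Points 1 and 2 are now Theorems \ref{exact} and \ref{general} with $\nu=\chi$. Tightness follows from Lemma \ref{split}, and the tail estimates pass to limits by the portmanteau theorem. The lower tail exponent $2+\theta/2$ lies strictly between $2$ and $3$, which excludes the Gaussian and Tracy--Widom laws.
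\end{proof}

\section{Appendix}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{convex}]
Conditioning on finitely many coordinates of $W$ preserves convexity and the bound on the derivative, and Gaussian concentration allows us to pass to the limit. So let $\Phi$ be a convex Lipschitz function of $\beta_1$, where $\beta$ is a finite-dimensional Brownian motion with filtration $(\mathcal F_s)$. The Bou\'e--Dupuis formula \cite{BD} states that
\[
\log\E e^{\lambda\Phi}=\sup_u\E\Big[\lambda\Phi\Big(\beta_1+\int_0^1u_s\,ds\Big)-\frac12\int_0^1|u_s|^2ds\Big],
\]
where $u$ ranges over adapted square-integrable processes. Let $m_s=\E[\nabla\Phi(\beta_1)|\mathcal F_s]$. The Clark--Ocone formula gives $\E\int|m_s|^2ds=\Var\Phi$, and convexity gives
\[
\E\Phi\Big(\beta_1+\int u_s\,ds\Big)\ge\E\Phi+\E\int u_s\cdot m_s\,ds .
\]
For $\lambda>0$, take $u=\lambda m$. For $\lambda<0$, use $\lambda u\cdot m-|u|^2/2\le\lambda^2|m|^2/2$. The tail bound follows from Markov's inequality.
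\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
Let $B$ be a bridge from $0$ to $0$ on $[0,s]$, and let $\gamma_w$ be the chord of $w$. For fixed $B$, the Gaussian field $w\mapsto s^{-1/2}H_{[0,s]}(B+\gamma_w)$ has a law that depends neither on $s$ nor on $B$. Its canonical distance is at most $\|\nabla q\|_2|w-w'|$. So it has a continuous version, and the supremum $\Sigma(B)$ of its absolute value on a unit cube has all exponential moments. Continuity of $F_s$ follows by dominated convergence.

Let $T\ge1$ and $s\le T$. On the unit cube,
\[
|F_s|\le\log\EB e^{\sqrt s\,\Sigma}\le\sqrt{s/T}\,\log\EB e^{\sqrt T\,\Sigma}.
\]
Hence the supremum of $|\bar F_s|$ on a unit cube has $\psi$-norm at most $C(T,q)\sqrt s$. By \eqref{max}, its supremum on a cell has norm at most $C(T,q)\sqrt s\log(2A)$. This is at most $As^\nu$ for all large $A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{animal}]
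Let $\pi_0=(\lfloor y/\ell\rfloor,\lfloor y/\ell\rfloor)$ and $|\pi|=N+\sum_i|\pi_i-\pi_{i-1}|$. Then $|\pi|\le C(N+\KK)$, so $\E\langle|\pi|\rangle\le CN$ by Lemma \ref{split}. With $i_0=0$ and $z_0=\pi_0$, define
\[
\Sigma_j=1+\sum_{n\ge1}\ \sum_{i_1<\dots<i_n}\ \sum_{z_1,\dots,z_n}\ \prod_{l=1}^ne^{1-4^{-j}(i_l-i_{l-1}+|z_l-z_{l-1}|)}\mathbf 1_{\{\zeta_{i_l}(z_l)>2^j\}} .
\]
Keeping a single term shows that, for every path,
\[
\#\{i:\zeta_i(\pi_i)>2^j\}\le4^{-j}|\pi|+\log\Sigma_j .
\]
By independence and Markov's inequality,
\[
\E\Sigma_j\le\sum_{n\ge0}\big(C2^{-pj}4^{(2d+1)j}\big)^n=\sum_{n\ge0}(C4^{-j})^n .
\]
So $\E\log\Sigma_j\le C4^{-j}$ for $j\ge j_0(d)$. Finally,
\[
\sum_i\zeta_i(\pi_i)\le2^{j_0}N+\sum_{j\ge j_0}2^{j+1}\big(4^{-j}|\pi|+\log\Sigma_j\big),
\]
and we take expectations.
\end{proof}

\subsection{Values of the constant}\label{values}

The proofs use only the variational definition of $\EE_*$. Up to a dilation, $\mu_*$ minimizes an interaction energy with quadratic attraction and Riesz repulsion. These minimizers are known; see \cite{FM} and the references there. They give the following values, to be inserted in \eqref{kappa}.

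\begin{itemize}
\item CASE 1. If $\theta>d-4$, and so always if $d\le4$, the density of $\mu_*$ is proportional to $(\frac{4+\theta}d-|y|^2)^{(2+\theta-d)/2}$ on the ball where the bracket is positive, and
\[
\EE_*=\frac4{4+\theta}\Big(\frac d{4+\theta}\Big)^{\theta/2}\frac{\Gamma(\frac{d-\theta}2)\,\Gamma(2+\frac\theta2)}{\Gamma(\frac d2)} .
\]
\item CASE 2. If $\theta\le d-4$, then $\mu_*$ is uniform on the unit sphere, and
\[
\EE_*=\frac{2^{d-2-\theta}\,\Gamma(\frac d2)\,\Gamma(\frac{d-1-\theta}2)}{\sqrt\pi\,\Gamma(d-1-\frac\theta2)} .
\]
\end{itemize}

White noise on the line is outside our assumptions, but it offers a check on \eqref{kappa}. It scales like $\theta=1$, with $\EE(\mu)$ replaced by the integral of the squared density, whose minimum at unit variance is $3/(5\sqrt5)$. Then $\tau=\pi/2$, and \eqref{kappa} returns $8\sqrt2/(15\pi)$. This is the coefficient predicted in \cite{MKV} for the $5/2$ tail of the KPZ equation with flat initial data.

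\end{document}
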